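# Limits of Support Compression for Sparse Convolutions with Application to Stability Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm of the convolution of an $s$-sparse and an $f$-sparse sequence depends on the two supports only through their additive coincidences. Jung and Walk used this to move the supports into an interval whose length depends only on $s$ and $f$, and they asked for the smallest admissible length $n(s,f)$. General results on Freiman isomorphisms give $n(s,f)\le 2^{s+f-2}$.

We show that for each fixed $s\ge3$ the growth in $f$ is polynomial, $n(s,f)\sim\kappa_sf^{s-1}$. The constant is the value of a finite optimization problem, with $\kappa_3=1/3$ and $\kappa_4=2/27$. For sufficiently large $s$ and all $f\ge s$, the root $n(s,f)^{1/(s-1)}$ lies between $1.55(1+f/s)$ and $1.78(1+f/s)$. For $f=s\to\infty$ its limit points lie between $3.2099$ and $3.375$; we do not determine the exact rate. As a consequence, the determinant bound of Jung and Walk for the stability constant at $f=s$ remains doubly exponentially small even with optimal compression.

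## 1 Introduction

In sporadic communication an $f$-sparse message $y$ passes through an unknown channel with an $s$-sparse impulse response $x$. The sampling results of Jung and Walk (2014) for this model rest on the *restricted norm multiplicativity property* (RNMP)
$$\|x*y\|\ge\alpha(s,f)\|x\|\|y\|,$$
where the norms are Euclidean and $\alpha(s,f)>0$ is independent of the supports. They prove it by re-indexing both sequences into $[n]=\{0,\dots,n-1\}$, with $n=\lfloor2^{2(s+f-2)\log_2(s+f-2)}\rfloor$, while preserving the fourth order tensor of additive coincidences. In the proof of their Theorem 2 they ask for the smallest dimension in which this tensor can be represented. We denote it by $n(s,f)$.

We answer this question asymptotically for channels with a fixed number $s\ge3$ of taps:
$$n(s,f)=\kappa_sf^{s-1}+O_s(f^{s-2}\log^3f).$$
For all $f\ge s\ge s_0$, with an absolute constant $s_0$, we obtain
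$$\big(1.55\,(1+f/s)\big)^{s-1}\le n(s,f)\le\big(1.78\,(1+f/s)\big)^{s-1}.\tag{1}$$
For equal sparsities $s\to\infty$ the bounds are closer. With Catalan's constant $G$, so that $e^{4G/\pi}=3.2099\ldots$, they read
$$\big(e^{4G/\pi}-o(1)\big)^{s-1}\le n(s,s)\le3s^5(27/8)^{s-1}.\tag{2}$$

**Outline of the Work:** In the rest of this section we state the problem and introduce an extremal determinant which governs it. In Section 2 we bound this determinant and construct short representations, which gives Theorem 1. In Section 3 we construct incompressible supports, for fixed $s$ in Theorem 2 and for growing $s$ in Theorem 3. We close with the consequences for the RNMP.

### 1.1 Problem Statement

Let $I,J\subset\mathbb Z$ be finite. A *model* of $(I,J)$ is a pair of maps $\phi:I\to\mathbb Z$, $\psi:J\to\mathbb Z$ such that
$$i+j=i'+j'\iff\phi(i)+\psi(j)=\phi(i')+\psi(j')$$
for all $i,i'\in I$ and $j,j'\in J$. Both maps are then injective, and each may be translated freely. The *dimension* of the model is the least $n$ such that both images fit into translates of $[n]$. Then $n(s,f)$ is the least $n$ such that every pair with $|I|\le s$ and $|J|\le f$ has a model of dimension at most $n$. It is symmetric and nondecreasing in both arguments.

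**Known Compression Results:** Jung and Walk apply a theorem of Grynkiewicz (2013, Thm. 20.10) to the single set $I\cup J$, which after translation has $m\le s+f-1$ elements. Their estimate was refined in (Walk, Jung and Pfander 2017). Building on (Amirkhanyan, Bush and Croot 2018), Shin (2026) obtained Freiman isomorphic copies of $m$-element sets with diameter at most $(m-1)2^{m-2}$, and Zhang (2026) reduced this to less than $2^{m-1}$. This yields $n(s,f)\le2^{s+f-2}$, the best earlier bound known to us.

The diameter $2^{m-2}$ conjectured by Konyagin and Lev (2000) gains only another factor of about two, and the set $\{0,1,2,4,\dots,2^{m-2}\}$ shows that no general theorem about one set can gain more. Taking such a set for both $I$ and $J$ gives $n(s,s)>2^{s-2}$. Thus (2) replaces the bases $2$ and $4$ by $3.2099\ldots$ and $3.375$.

Below, $C,C_0,C_1$ are absolute constants, and $C$ may change from line to line.

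### 1.2 Determinants of Connected Lattice Sets

Let $d\ge2$, let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$, and put $e_0=0$. For $a\in\mathbb Z^d$ we put $a_0=0$. A *step* is a vector $e_i-e_k$ with $i\ne k$ in $\{0,\dots,d\}$. A *cluster* is a finite subset of $\mathbb Z^d$ which is connected by steps. Its *length* is its cardinality minus one, and its *chords* are the differences of its points. Define
$$\Delta(d,N):=\max\{|\det(z_1,\dots,z_d)|:\ z_1,\dots,z_d\text{ are chords of one cluster of length}\le N\},$$
with $\Delta(d,N)=0$ for $N<d$. We will use two elementary properties.

**(P1)** Let $z$ be a chord, possibly zero, and let $t$ be a sum of $m$ steps. Attaching a path to an endpoint of $z$ makes $z+t$ an additional chord and increases the length by at most $m$. Every $t\in\mathbb Z^d$ is a sum of $\|t\|_1$ steps.

**(P2)** Choose a pair of endpoints for each of $k$ linearly independent chords. These pairs form a forest, so identifying the points of each pair reduces the number of points by exactly $k$.

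**The Constant $\kappa_s$:** Let $s=d+1$. Given $d$ chords, take a spanning tree of the cluster and keep the subtree spanned by their endpoints. It consists of fewer than $4d$ paths between endpoints and branch points, so only finitely many combinatorial types occur.

For a fixed type, orient the paths and let $m_{\pi,\sigma}$ count the occurrences of the step $\sigma$ on the path $\pi$. The chords are linear in these numbers, so their determinant is a homogeneous integer polynomial $F(m)$ of degree $d$. Conversely, any nonnegative integers $m_{\pi,\sigma}$ with sum at most $N$ produce a cluster of length at most $N$.

We define $\kappa_s$ as the maximum of $|F|$ over all types and all real $m\ge0$ with $\sum m_{\pi,\sigma}\le1$. Segments of the coordinate axes show that $\kappa_s\ge d^{-d}$. Homogeneity and rounding down give
$$\kappa_sN^d-O_s(N^{d-1})\le\Delta(d,N)\le\kappa_sN^d.\tag{3}$$

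## 2 Low-Dimensional Representation of the Supports

In this section we first estimate $\Delta$, and then show that it bounds the compression dimension for arbitrary supports.

### 2.1 Counting Spanning Trees

The growth rates $16/3$ and $27/8$ are those of McKay's bound for spanning trees of cubic and 4-regular graphs, measured per independent cycle (McKay 1983). We need corresponding bounds without regularity. For this we use the determinant inequality of Csikvári and Szegedy (2018), who applied it to McKay's theorem. We require unequal correlations, so we include a proof, which adapts their edge deletion argument.

**Lemma 1.** *Let a multigraph on $v$ vertices carry numbers $\rho_e\in[0,1)$ on its edges. There is a positive definite $v\times v$ matrix $K$ with unit diagonal such that $K_{ij}\ge\rho_e$ for every edge $e=ij$, and $\det K\ge\prod_e(1-\rho_e^2)$.*

*Proof.* We may discard loops and, among parallel edges, keep one with the largest $\rho_e$. We use induction on the number of edges, starting from the identity matrix.

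A matrix with constant off-diagonal entries $\max\rho_e$ satisfies the constraints. Hence, by compactness, there is a positive definite $K$ of maximal determinant subject to them. Put $W=K^{-1}$. Differentiating $\log\det K$ shows that $W_{ij}\le0$ for $i\ne j$, with equality unless $ij$ is an edge whose constraint is tight.

Fix an edge $e=ij$ and write $\rho=\rho_e$ and $w=-W_{ij}$. We claim that $w(1-\rho^2)\le\rho$. If $w>0$, then $K_{ij}=\rho$, so the inverse of the $\{i,j\}$ block of $K$ has off-diagonal entry $-\rho/(1-\rho^2)$. This inverse is the Schur complement $W_{11}-W_{12}W_{22}^{-1}W_{21}$ in the corresponding block decomposition. The matrix $W_{22}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The entry in question is therefore at most $-w$, which proves the claim.

Let $S$ arise from $W$ by adding $w\begin{pmatrix}-\rho&1\\1&-\rho\end{pmatrix}$ to the $\{i,j\}$ block. The eigenvalues of $KS$ are $1\pm w(1-\rho^2)$ and otherwise $1$. Thus $S$ is positive definite, $\operatorname{tr}(KS)=v$, and $\det(KS)\ge1-\rho^2$.

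Let $K'$ be given by induction for the graph without $e$. The off-diagonal entries of $S$ are nonpositive, and they are nonzero only where the entry of $K'$ is at least that of $K$. Hence $\operatorname{tr}(K'S)\le v$, and the arithmetic–geometric mean inequality gives $\det(K'S)\le1$. It follows that $\det K\ge(1-\rho^2)\det K'$. ∎

**Lemma 2.** *A connected multigraph with $N$ edges and $N-d+1$ vertices, $d\ge2$, has at most $(16N/(9d))^d$ spanning trees. If $N\le2d$, it has at most $(27/8)^d$.*

*Proof.* Delete leaves repeatedly and then suppress the vertices of degree two. The result has $m$ edges, $v=m-d+1$ vertices and minimum degree at least three, so $m\le\min(N,3d)$. Its edges have lengths $\ell_e$ with $\sum\ell_e\le N$. The original number of spanning trees is $T(\ell)$, where
$$T(x)=\sum_{\text{spanning trees }\mathcal T}\ \prod_{e\notin\mathcal T}x_e$$
is homogeneous of degree $d$.

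For $x_e>0$ define $\rho_e\in(0,1)$ by $x_e=1/\rho_e-\rho_e$, and take $K$ from Lemma 1. Let $S$ be the Laplacian with conductances $1/x_e$, with $1$ added to one diagonal entry. The matrix-tree theorem gives $T(x)=\det S\prod_ex_e$. Moreover,
$$\log\det S\le\operatorname{tr}(SK)-v-\log\det K\le1-v+\sum_e\Big(\frac{2(1-\rho_e)}{x_e}-\log(1-\rho_e^2)\Big),$$
where the terms of loops may be included because they are nonnegative. Therefore
$$\log T(x)\le d+\sum_e\chi(x_e),\qquad\chi(1/\rho-\rho):=-\log\rho-\frac{1-\rho}{1+\rho}.$$
We have $\chi(0)=0$ and $\chi'(x)=\rho/(1+\rho)^2$, which decreases in $x$. So $\chi$ is concave.

Suppose $m\le kd$ with an integer $k$, and let $x$ be the multiple of $\ell$ with $\sum x_e=kd\,x^*$. Pad $x$ with zeros to $kd$ entries. Jensen's inequality gives
$$T(\ell)\le\Big(\frac{N}{kd\,x^*}\,e^{1+k\chi(x^*)}\Big)^d.$$
For $k=3$ and $x^*=3/2$ we have $\rho=1/2$, and the bracket equals $16N/(9d)$. If $N\le2d$, take $k=2$ and $x^*=8/3$. Then $\rho=1/3$, and the bracket equals $27N/(16d)\le27/8$. ∎

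**Lemma 3.** *For $N\ge d\ge2$,*
$$\Delta(d,N)\le\Big(\frac{16N}{9d}\Big)^d,\qquad\Delta(d,2d)\le\Big(\frac{27}8\Big)^d,\qquad\Delta(d,N)\le\frac1{d+1}\Big(\frac{2N}d\Big)^d.$$

*Proof.* Consider $d$ independent chords of a cluster of length $N'\le N$, and choose an oriented spanning tree. Let $A$ be the $N'\times d$ matrix whose rows are the steps along its edges. Let $P$ be the $d\times N'$ matrix whose rows are the signed indicator vectors of the tree paths belonging to the chords. The chords are the rows of $PA$.

Both factors are totally unimodular (Schrijver 1986, Sect. 19.3). By the Cauchy–Binet formula, $|\det PA|$ is at most the number of $d$-sets $H$ of edges with $\det P_H\ne0$ and $\det A_H\ne0$.

Identify the endpoints of each chord. By (P2), the tree becomes a connected multigraph with $N'$ edges and $N'-d+1$ vertices. The rows of $P$ form a basis of its cycle space. If $\det P_H\ne0$, no cycle avoids $H$, so the complement of $H$ is a spanning tree. Lemma 2 gives the first two bounds.

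On the other hand, $A$ is the reduced incidence matrix of a multigraph on $\{0,\dots,d\}$, and $\det A_H\ne0$ means that $H$ is a spanning tree of it. The number of such trees is $1/(d+1)$ times the product of $d$ Laplacian eigenvalues whose sum is $2N'$. As in (Grimmett 1976), this gives the third bound. ∎

### 2.2 Primitive Perturbations

Cramer's rule describes the shortest integer solution of a linear system only up to a common divisor of the minors. The next lemma removes such divisors by a small change of the system. It will be used for both the upper and the lower bounds.

Write $\Lambda(z_1,\dots,z_k)$ for the lattice of all $a\in\mathbb Z^d$ orthogonal to $z_1,\dots,z_k$. A set $Q\subset\{1,\dots,d\}$ *controls* a lattice if, for every prime $p$, each lattice vector whose coordinates in $Q$ are divisible by $p$ belongs to $p\mathbb Z^d$. The full index set always does so, and the property passes to sublattices.

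We use the following theorem of Iwaniec (1978): a run of consecutive integers, each divisible by one of $h\ge2$ given primes, has length $O(h^2\log^2h)$. Hence, by the Chinese remainder theorem, if one residue is forbidden modulo each of $h$ primes, any $C(h+1)^3$ consecutive integers include a permitted one.

**Lemma 4.** *Let $0\le k\le d-2$ and $B\ge d$. Let $z_1,\dots,z_k,\xi\in\mathbb Z^d$ have $\ell_1$-norm at most $B$, with $z_1,\dots,z_k$ independent, and let $Q$ control $\Lambda=\Lambda(z_1,\dots,z_k)$. For every $w\in\mathbb R^d$ there is $t\in\mathbb Z^d$, supported on $Q$, such that*
$$\langle\xi+t,\Lambda\rangle=\mathbb Z,\qquad|\langle\xi+t,w\rangle|\ge|\langle\xi,w\rangle|,\qquad\|t\|_\infty\le C(d\log B)^3.$$

*Proof.* Regard vectors as functionals on $\Lambda$, and say that a prime $p$ *divides* $z$ if $\langle z,\Lambda\rangle\subset p\mathbb Z$. By Cramer's rule, $\Lambda$ contains a basis $\mathcal B$ of its real span with entries of modulus at most $B^d$.

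Let $i\in Q$ and let $\mathcal P$ be a finite set of primes. If $p$ does not divide both $\xi$ and $e_i$, then it divides $\xi+qe_i$ for at most one residue of $q$ modulo $p$. Also $|\langle\xi+qe_i,w\rangle|\ge|\langle\xi,w\rangle|$ holds for all $q\ge0$ or for all $q\le0$. So we can replace $\xi$ by $\xi+qe_i$, with $|q|\le C(|\mathcal P|+1)^3$, such that $|\langle\xi,w\rangle|$ does not decrease and a prime of $\mathcal P$ divides the new $\xi$ only if it divides both $e_i$ and the old $\xi$. We call this the *move* $(i,\mathcal P)$.

Since $Q$ controls $\Lambda$, restriction to $Q$ is injective on $\Lambda$. As the rank is at least two, there are $i_1,i_2\in Q$ such that $e_{i_1},e_{i_2}$ are independent on $\Lambda$. Let $\mathcal P$ consist of $2$ and the primes dividing $e_{i_1}$ or $e_{i_2}$. Evaluation on $\mathcal B$ shows that $|\mathcal P|\le Cd\log B$.

Perform the moves $(i,\mathcal P)$ for all $i\in Q$. No prime divides all these $e_i$, because $\Lambda$ contains a vector with coprime coordinates and is controlled by $Q$. Afterwards, therefore, no prime of $\mathcal P$ divides $\xi$. In particular $\xi\ne0$ on $\Lambda$.

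Choose $i\in\{i_1,i_2\}$ such that $\xi,e_i$ are independent on $\Lambda$. No prime divides both. There are $u,u'\in\mathcal B$ with
$$D:=\langle\xi,u\rangle u'_i-\langle\xi,u'\rangle u_i\ne0,$$
and $\log|D|\le Cd\log B$. Perform one more move, with this $i$ and the prime factors of $D$. It leaves $D$ unchanged. A prime dividing the final $\xi$ would divide $D$, and hence both $e_i$ and the previous $\xi$. This is impossible, so the final $\xi$ maps $\Lambda$ onto $\mathbb Z$. Each coordinate was changed at most twice, which gives the bound on $t$. ∎

We will apply the lemma repeatedly to vectors $\xi$ with $\|\xi\|_1\le4N$, where $N\ge d$, each time appending $\xi+t$ to the list $z_1,\dots,z_k$. For $B=C_0N^5$ with $C_0$ large enough, the appended vectors again have norm at most $B$. Thus every perturbation satisfies
$$\|t\|_\infty\le U(d,N):=\lceil C_1(d\log N)^3\rceil,\tag{4}$$
and we may assume $U(d,N)\ge3$.

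### 2.3 Construction of Models

Bounding models through minors of the relation matrix is the usual approach for one set; see (Konyagin and Lev 2000) and (Zhang 2026). Here we take only the elements of the smaller support as unknowns. The larger support becomes a union of clusters.

**Lemma 5.** *Let $3\le s\le f$, $d=s-1$ and $E=\lceil Cs^5\log^3f\rceil$ with $C$ large enough. Then*
$$n(s,f)\le3s^2f^3\Delta(d,s+f-2)\tag{5}$$
*and*
$$n(s,f)\le\Delta(d,f+E)+f.\tag{6}$$

*Proof.* We may assume $I=\{0,a_1,\dots,a_d\}$ with $|I|=s$, and $|J|=f$. Join distinct $j,j'\in J$ if $j-j'\in I-I$. Following a spanning tree of each component, we lift it to a cluster $\{\hat j\}\subset\mathbb Z^d$ with $\langle\hat j-\hat j',a\rangle=j-j'$. The lifts of different components may be translated independently. Put
$$\mathcal S=\{\hat j-\hat j'+e_i-e_k:\ j,j'\text{ in the same component},\ 0\le i,k\le d\}$$
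and $\mathcal S_0=\mathcal S\cap a^\perp$. Then $\mathcal S=-\mathcal S$ and $|\mathcal S|\le s^2f^2$. Call $b\in\mathbb Z^d$ *faithful* if $\mathcal S\cap b^\perp=\mathcal S_0$.

*A faithful vector gives a model.* Let the step $\sigma$ maximize $\langle\sigma,b\rangle$, with value $\omega=\max_ib_i-\min_ib_i$. Measure height by $\langle\cdot,b\rangle$. Number the components, and translate the lifts so that a lowest point of each equals $\sigma$ plus a highest point of the previous one. Their union $\mathcal X$ is a cluster of length $f-1$. Set
$$\phi(a_i)=b_i,\qquad\psi(j)=\langle\hat j,b\rangle+(\text{number of the component of }j).$$
Within a component, coincidences are preserved in both directions by faithfulness. Elements of different components take part in no common coincidence. Neither do their images, which differ by more than $\omega$. So $(\phi,\psi)$ is a model.

Let $z^*$ be $\sigma$ plus the chord from a lowest to a highest point of $\mathcal X$. The dimension of the model is at most
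$$\langle z^*,b\rangle+f\le f\omega+f.\tag{7}$$

*Proof of (5).* Choose a maximal independent family $z_1,\dots,z_g$ in $\mathcal S_0$. Then $g\le d-1$. Join the lifts into one cluster. By (P1), these vectors and any $d-g$ unit vectors are chords of a cluster of length at most $f-1+d$. Hence all their $g\times g$ minors are bounded by $\Delta:=\Delta(d,s+f-2)$. Cramer's rule gives independent $w_1,\dots,w_{d-g}\in\Lambda(z_1,\dots,z_g)$ with entries bounded by $\Delta$.

The polynomial
$$\prod_{z\in\mathcal S\setminus\mathcal S_0}\Big\langle z,\sum_lq_lw_l\Big\rangle$$
in the variables $q_l$ is nonzero, because $a$ lies in the span of the $w_l$. Its degree is at most $s^2f^2$, so it does not vanish at all nonnegative integer points with $\sum q_l\le s^2f^2$. This gives a faithful $b$ with $\omega\le2s^2f^2\Delta$. Now (7) implies (5).

*Proof of (6).* We extend the list to $z_1,\dots,z_{d-1}$ so that no element of $\mathcal S\setminus\mathcal S_0$ vanishes on $\Lambda_k=\Lambda(z_1,\dots,z_k)$. This holds for $k=g$, since $a\in\Lambda_g$.

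Suppose it holds for some $k\le d-2$, and take $0\ne w\in\Lambda_k$. Choose an element of $\mathcal S$ maximizing $\langle\cdot,w\rangle$, add a step having positive inner product with $w$, and call the sum $\xi$. Lemma 4, with $Q=\{1,\dots,d\}$, gives $z_{k+1}=\xi+t$ with
$$\langle z_{k+1},\Lambda_k\rangle=\mathbb Z,\qquad|\langle z_{k+1},w\rangle|>\max_{z\in\mathcal S}|\langle z,w\rangle|.$$
If $z\in\mathcal S$ vanishes on $\Lambda_{k+1}$, the first property shows that on $\Lambda_k$ it is an *integer* multiple of $z_{k+1}$. By the second, the multiplier is zero. So $z\in\mathcal S_0$, which completes the induction.

A generator $b$ of $\Lambda_{d-1}$ is therefore faithful. The cofactor vector of $z_1,\dots,z_{d-1}$ is a nonzero integer multiple of $b$, whence
$$\langle z^*,b\rangle\le|\det(z_1,\dots,z_{d-1},z^*)|.$$
By (4), each of these $d$ vectors differs from a chord of $\mathcal X$ by at most $2+dU(d,f)$ steps. Property (P1) and (7) give (6). ∎

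**Theorem 1.** *For all $3\le s\le f$,*
$$n(s,f)\le Cs^{23}\Big(\frac{16}9\Big(1+\frac fs\Big)\Big)^{s-1}\qquad\text{and}\qquad n(s,s)\le3s^5\Big(\frac{27}8\Big)^{s-1}.$$

*Proof.* We use Lemma 3 and $(s/d)^d\le e$. The second claim follows from (5), and so does the first if $f\le s^7$. If $f>s^7$, use (6) and note that
$$(1+E/f)^d\le\exp(Cf^{-1/7}\log^3f)$$
is bounded by an absolute constant. ∎

Since $16/9<1.78$, this proves the upper bounds in (1) and (2).

## 3 Incompressible Supports

We now construct pairs $(I,J)$ whose only models, up to translation, are their integer dilates.

### 3.1 Rigid Supports and Fixed Sparsity

The perturbations of Lemma 4 must be enforced by additional support points. The next lemma offers two ways to do this. The first leaves the size of $I$ unchanged. The second enlarges both supports, but needs far fewer points.

**Lemma 6.** *Let $z_1,\dots,z_d$ be independent chords of a cluster of length at most $N$. Let $0\le k\le d-1$. Suppose that $z_1,\dots,z_k$ are independent modulo every prime and that $Q$ controls $\Lambda(z_1,\dots,z_k)$. Put $h=(d-k)|Q|$, $U=U(d,N)$ and $V=\lceil Ch\log U\rceil$. Then*

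*(i)* $\ n(d+1,\ N+1-k+hU)>|\det(z_1,\dots,z_d)|$,

*(ii)* $\ n(d+1+V,\ N+1-k+V)>|\det(z_1,\dots,z_d)|$.

*Proof.* For $l=k+1,\dots,d-1$ in turn, apply Lemma 4 to replace $z_l$ by $z_l'=z_l+t_l$. We use the kernel of the current first $l-1$ rows, and take for $w$ the current cofactor vector of row $l$. Put $z'_l=z_l$ for $l\le k$.

The modulus of the determinant never decreases. The first $k$ rows map $\mathbb Z^d$ onto $\mathbb Z^k$, and each new row maps the kernel of its predecessors onto $\mathbb Z$. Thus $z'_1,\dots,z'_{d-1}$ map $\mathbb Z^d$ onto $\mathbb Z^{d-1}$, and their maximal minors are coprime. Their cofactor vector $a$ therefore satisfies
$$\Lambda(z'_1,\dots,z'_{d-1})=\mathbb Za,\qquad|\langle z_d,a\rangle|\ge|\det(z_1,\dots,z_d)|.\tag{8}$$

(i) By (P1), adding at most $hU$ points gives a cluster $\mathcal X$ having every $z'_l$ as a chord. Translate it so that $0\in\mathcal X$, and put
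$$I=\{0,a_1,\dots,a_d\},\qquad J=\{\langle z,a\rangle:z\in\mathcal X\}.$$
By (P2), $|J|\le N+1+hU-k$.

Take any model, normalized by $\phi(0)=\psi(0)=0$, and put $b_i=\phi(a_i)$. If $z$ and $z'=z+e_i-e_m$ belong to $\mathcal X$, then $a_m+\langle z',a\rangle=a_i+\langle z,a\rangle$ is a coincidence. By connectedness,
$$\psi(\langle z,a\rangle)=\langle z,b\rangle\qquad\text{for all }z\in\mathcal X.\tag{9}$$
So $b$ is orthogonal to every chord which is orthogonal to $a$, and in particular to all $z_l'$. By (8), $b$ is an integer multiple of $a$. It is nonzero because $\phi$ is injective. Hence $\psi(J)$ has diameter at least $|\langle z_d,a\rangle|$, which proves (i).

(ii) Define $I$ and $J$ in the same way from the original cluster. By doubling and adding, we can form a list of at most $V$ integers with the following properties. It starts with $0$ and the $a_i$ for $i\in Q$, each later entry is a sum or difference of two earlier entries, and it contains all $\langle t_l,a\rangle$. Adjoin this list to both $I$ and $J$.

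Take a normalized model and define $b$ as before. For $u$ in the list, the coincidence $u+0=0+u$ gives $\phi(u)=\psi(u)$. If $u$, $u'$ and $u+u'$ are in the list, it follows that $\phi(u+u')=\phi(u)+\phi(u')$. Hence $\phi(\langle t_l,a\rangle)=\langle t_l,b\rangle$.

Equation (9) still holds, so $b\perp z_l$ for $l\le k$. For $k<l<d$, write $z_l=z-z'$ with $z,z'$ in the cluster. The coincidence
$$\langle t_l,a\rangle+\langle z,a\rangle=0+\langle z',a\rangle$$
gives $\langle z'_l,b\rangle=0$. We conclude as in (i). ∎

**Theorem 2.** *For every fixed $s\ge3$, as $f\to\infty$,*
$$n(s,f)=\kappa_sf^{s-1}+O_s(f^{s-2}\log^3f),$$
*where $\kappa_s>0$ is defined in Section 1.2. Moreover, $\kappa_3=1/3$ and $\kappa_4=2/27$.*

*Proof.* Let $d=s-1$. Lemma 6(i) with $k=0$ and $Q=\{1,\dots,d\}$, together with (6), gives
$$\Delta(d,f-E)<n(s,f)\le\Delta(d,f+E)+f,$$
provided the constant in $E$ is large enough. The asymptotic formula follows from (3).

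The third bound of Lemma 3 gives $\kappa_3\le1/3$ and $\kappa_4\le2/27$. For the reverse inequalities put $p_1=e_1$, $p_2=e_2-e_1$ and $p_3=-e_2$. The cluster $\{0,p_1,p_2,p_3\}\subset\mathbb Z^2$ has length $3$ and the chords $(2,-1)$ and $(1,1)$. Their determinant is $3$, so $\kappa_3\ge3/3^2$.

In $\mathbb Z^3$, add the points $p_1+e_1-e_3$, $p_2+e_2-e_3$ and $p_3-e_3$. Subtracting $p_2$, $p_3$ and $p_1$ from them, respectively, gives the chords
$$(3,-1,-1),\qquad(-1,3,-1),\qquad(-1,-1,-1).$$
Their determinant is $-16$ and the length is $6$. So $\kappa_4\ge16/6^3=2/27$. ∎

### 3.2 Growing Sparsity

For large $s$ we use electrical networks. In a plane network with unit conductances, the potential difference along an edge equals the difference of the conjugate potential across it. Every edge thus yields an additive coincidence between vertex potentials and face potentials. This is the correspondence behind squared rectangles (Brooks, Smith, Stone and Tutte 1940); see also (Kenyon 1996). We apply it to square and triangular lattices wound on a cylinder, and give the construction in algebraic form.

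For a Laurent polynomial $P$, the Mahler measure $M(P)$ is the exponential of the mean of $\log|P|$ over the unit torus. For a nonzero triple $c=(c_1,c_2,c_3)\ge0$ put $|c|=c_1+c_2+c_3$ and
$$P_c(X,Y)=c_1(2-X-X^{-1})+c_2(2-Y-Y^{-1})+c_3(2-XY-X^{-1}Y^{-1}).$$
Write $M(c)=M(P_c)$ and $M_L(c)=M(P_c(X,X^L))$. For fixed $c$ one has $M_L(c)\to M(c)$ as $L\to\infty$ (Boyd 1981; Lawton 1983). The spanning tree constants of the square and triangular lattices are (Wu 1977)
$$M(1,1,0)=e^{4G/\pi}=3.2099\ldots,\qquad M(1,1,1)=5.0295\ldots.$$

**Lemma 7.** *Let $c\ge0$ be an integer triple with $\gcd(c_1,c_2,c_3)=1$. Let $L\ge2$, $r=2L+1$ and $d>2r$. There is a cluster in $\mathbb Z^d$ of length at most $|c|(d+L)$ with chords $z_1,\dots,z_d$ such that*
$$|\det(z_1,\dots,z_d)|\ge(4d)^{-r}M_L(c)^d.$$
*The first $d-r$ chords are independent modulo every prime, and their kernel is controlled by a set of $2r$ indices.*

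*Proof.* Put $u_1=0$ and, for $1\le t\le d-L-1$,
$$v_t=u_t+c_3(e_t-e_{t+L+1}),\qquad u_{t+1}=v_t+c_2(e_{t+1}-e_{t+L+1}),\qquad w_t=v_t+c_1(e_t-e_{t+1}).$$
With the intermediate points, these form a cluster of length at most $|c|(d-L-1)$. Identify $e_i$ with $X^i$ for $i\ge1$. For $L+1\le t\le d-L-1$ we have
$$w_t-u_{t-L}=c_1(e_t-e_{t+1})+c_2\sum_{i=t-L+1}^t(e_i-e_{i+L})+c_3\sum_{i=t-L}^t(e_i-e_{i+L+1})=X^tR(X),$$
where $R=P_c(X,X^L)/(1-X^{-1})$ has exponents in $[-L,L+1]$. These are the first $d-r$ chords.

The coefficients of $P_c(X,X^L)$ include $-c_1,-c_2,-c_3$. So $R$ is nonzero modulo every prime $p$, and its shifts are independent modulo $p$. Let $m$ be the largest exponent of $R$ modulo $p$. For $a$ in the kernel, the equation with index $t$ expresses $a_{t+m}$ modulo $p$ through earlier coordinates. The indices $t+m$ cover $r+1,\dots,d-r$. Hence the first $r$ and the last $r$ indices control the kernel.

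The distance of each of these chords from the span of the earlier ones is the Euclidean coefficient norm of $gR$ for some monic polynomial $g$. This is at least $M(gR)\ge M(R)=M_L(c)$. So their Gram determinant is at least $M_L(c)^{2(d-r)}$, which is Szegő's classical bound. By the Cauchy–Binet formula, some maximal minor has modulus at least $d^{-r}M_L(c)^{d-r}$.

As the last $r$ chords take $|c|e_i$, where $i$ runs over the columns outside this minor. By (P1) the length becomes at most $|c|(d+L)$. The determinant bound follows from $M_L(c)\le4|c|$. ∎

**Theorem 3.** *Put $\gamma(s,f)=n(s,f)^{1/(s-1)}/(1+f/s)$.*

*(i) There is $s_0$ such that $\gamma(s,f)\ge1.55$ for all $f\ge s\ge s_0$.*

*(ii) $\liminf_{s\to\infty}n(s,s)^{1/(s-1)}\ge e^{4G/\pi}$.*

*(iii) If $s\to\infty$ and either $f=2s$ or $f/s\to\infty$, then $\liminf\gamma(s,f)\ge M(1,1,1)/3=1.6765\ldots$.*

In (ii) and (iii), the upper bounds from Theorem 1 are $3.375$ and $1.7777\ldots$, which are larger by about 5% and 6%.

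*Proof.* We use the triples
$$(1,1,0),\quad(1,1,1),\quad(m,m,m+1),\quad(m,m+1,m+1)\qquad(m\ge1).\tag{10}$$
Their sums are $2,3,4,5,7,8,10,11,\dots$, with consecutive ratios at most $3/2$. Fix $L$, let $s$ be large, and put $\nu=1+f/s\ge2$. The error terms below may depend on $L$ but are uniform in $f$.

*Case $f\le s^7$.* Write $\nu=\theta|c|+(1-\theta)|c'|$ with $0\le\theta\le1$, where $c,c'$ are triples from (10) with consecutive sums. If $\nu$ is itself one of the sums, take $c=c'$. Put $d=s-\lceil\sqrt s\rceil$, and split $d=d_1+d_2$ with $d_1,d_2>2r$ and $d_1=\theta d+O(1)$.

Place the clusters of Lemma 7 for $(c,d_1)$ and $(c',d_2)$ in complementary coordinate subspaces of $\mathbb Z^d$. They share the origin, so their union is a cluster of length at most $N=\nu d+O(\nu)$. The determinants multiply. Lemma 6(ii) applies with $k=d-2r$, $|Q|=4r$ and $V=O(\log s)$. For large $s$ we have $d+1+V\le s$ and
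$$N+1-k+V\le(\nu-1)d+O(\nu+\log s)\le(\nu-1)s=f.$$
Both $\log M_L(c)$ and $\log M_L(c')$ are nonnegative and $O(\log s)$. It follows that
$$\gamma(s,f)\ge(1-o(1))\frac{M_L(c)^\theta M_L(c')^{1-\theta}}{\theta|c|+(1-\theta)|c'|}.\tag{11}$$

*Case $f>s^7$.* Take $d=s-1$ and $c=(m,m,m+1)$ with $|c|=(1-s^{-1/2})f/s+O(1)$. For large $s$, the cluster of Lemma 7 has length at most $f-f/(2\sqrt s)$. In Lemma 6(i) we have $hU=O(s^3\log^3f)=o(f/\sqrt s)$. So (11) holds again, now with $c'=c$.

*Evaluation.* For $f=s$ the triple is $(1,1,0)$, and for $f=2s$ it is $(1,1,1)$. Letting $L\to\infty$ after $s\to\infty$ proves (ii) and the first case of (iii). For the last two families in (10), pointwise comparison on the torus gives
$$\frac{M_L(c)}{|c|}\ge\frac m{3m+2}M_L(1,1,1).\tag{12}$$
If $f/s\to\infty$, then $m\to\infty$ and $|c'|/|c|\to1$. This proves the second case of (iii).

For (i), observe that $\log M(c)$ is convex in $(\log c_1,\log c_2,\log c_3)$. It is also symmetric, since automorphisms of the torus permute the three summands of $P_c$. Hence
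$$M(c)\ge(c_1c_2c_3)^{1/3}M(1,1,1).$$
Among the positive triples in (10), the ratio $(c_1c_2c_3)^{1/3}/|c|$ is smallest at $(1,1,2)$, where it equals $2^{1/3}/4$. Together with the value of $M(1,1,0)$, this shows $M(c)>1.583\,|c|$ for every triple in (10).

Use (12) for $m\ge12$, and the convergence $M_L(c)\to M(c)$ for the finitely many other triples. We obtain a single $L$ with $M_L(c)\ge1.583\,|c|$ for all of them. Finally,
$$\frac{|c|^\theta|c'|^{1-\theta}}{\theta|c|+(1-\theta)|c'|}\ge\min_{0\le u\le1}\frac{(3/2)^u}{1+u/2}>0.9796.$$
Since $1.583\cdot0.9796>1.55$, claim (i) follows from (11). ∎

### 3.3 Implications for the RNMP

One might hope to compress further by preserving convolution norms only approximately. This is impossible for small distortion.

**Corollary 1.** *Let $1\le K<\sqrt2$. Suppose that for all $I,J\subset\mathbb Z$ with $|I|\le s$ and $|J|\le f$ there are injections of $I$ and $J$ into $[n]$ such that the re-indexed sequences satisfy*
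$$K^{-1}\|x*y\|\le\|\tilde x*\tilde y\|\le K\|x*y\|$$
*for all complex $x,y$ supported on $I,J$. Then $n\ge n(s,f)$.*

*Proof.* For $i\ne i'$ and $j\ne j'$, take $x=\delta_i+\sqrt{-1}\,\delta_{i'}$ and $y=\delta_j+\sqrt{-1}\,\delta_{j'}$. Then $\|x*y\|^2=2$ if $i+j=i'+j'$, and $\|x*y\|^2\in\{4,6\}$ otherwise. The same holds after re-indexing. As $K^2<2$, the injections form a model. ∎

For $s\le f$, Theorem 2 of Jung and Walk (2014) bounds $\alpha(s,f)^2$ from below by
$$\frac{D_{n,s}}{\sqrt{n\,s^{n-1}}}.\tag{13}$$
Here $n$ is their compression dimension, and $D_{n,s}$ is the least determinant of the $n\times n$ autocorrelation matrix of an $s$-sparse unit vector. Theorems 1 and 2 above permit a much smaller $n$ in their reduction. The lower bounds limit what this can achieve.

**Corollary 2.** *Let $n\ge n(s,f)$. If $f=s$ is sufficiently large, then (13) is at most $\exp(-3.2^s)$. If $s\ge3$ is fixed and $f\to\infty$, it is at most $\exp\big(-(\tfrac12\kappa_s\log s-o(1))f^{s-1}\big)$.*

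*Proof.* The autocorrelation matrices are positive semidefinite with unit diagonal, so $D_{n,s}\le1$. Thus (13) is at most $s^{-(n-1)/2}$. Now apply Theorems 3(ii) and 2. ∎

For comparison, Akhtari and Vaaler (2018, Thm. 1.1) proved that the nonzero coefficients $x_0,\dots,x_{s-1}$ of an $s$-term polynomial, ordered by degree, satisfy $|x_l|\le\binom{s-1}lM(x)$. Consequently
$$\|x*y\|\ge M(x)M(y)\ge2^{-(s+f-2)}\|x\|\|y\|.$$
In both regimes of Corollary 2, no improvement of the compression step alone can bring (13) to the true order of $\alpha(s,f)^2$.

**Final Remarks on the Exponential Rate:** Our lower bounds concern the representation of all supports. They do not assert that a minimizer for $\alpha(s,f)$ needs a long interval. We also leave open whether $n(s,s)^{1/s}$ tends to $e^{4G/\pi}$. By (5), it would suffice to prove $\Delta(d,2d)\le e^{(4G/\pi+o(1))d}$. Lemma 3 uses the two graphs attached to a cluster one at a time, and large 4-regular graphs of high girth attain the rate $27/8$ in Lemma 2 (McKay 1983). A better rate must therefore use both graphs together.
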